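\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rd}{rd}

\title{Coarsest Quantization versus Dwell Time in\\ Sampled-Data Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many input values are needed to bring a sampled-data switched linear system from the ball of radius $R$ to the ball of radius $r$. Switches may fall between sampling times, and the dwell time is $\tau$ sampling periods, with $\tau$ sufficiently large. Suppose that the sampled modes are stabilizable and that no mode has an eigenvalue on the imaginary axis. Then a memoryless quantizer with $O(1+\log(R/r)/\tau)$ cells suffices. Under a nondegeneracy condition on the impulse responses of two modes, one of them unstable, every deterministic causal controller needs this many input values, up to a constant factor. The coarsest stabilizing quantizer then has density of order $1/\tau$. For a single input and controllable modes, the condition fails only if all modes have the same unstable part, and in that case a bounded number of values suffices. With eigenvalues on the imaginary axis, the upper bound holds with $\log\tau$ in place of $\tau$, and an example attains it. All constants depend on the plant and the sampling period.
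\end{abstract}

\section{Introduction}
A switched linear plant is sampled with period $T_s$, and on each sampling interval its input is held at one of finitely many fixed values. Since the mode may change between samples, the input is sometimes meant for the wrong mode. Wakaiki and Yamamoto \cite{WY14,WY16} studied this loop with a given memoryless quantizer. They obtained sufficient conditions for stability, together with an estimate of the neighborhood of the origin that the state reaches. Here we ask for the best that any design can do:
{\em How many input values are needed to bring all states of norm at most $R$ to the ball of radius $r$? How does this number depend on the dwell time?}

For an unstable single-input plant with one mode, Elia and Mitter \cite{EM01} showed that the coarsest quantizer under which a quadratic Lyapunov function decreases is logarithmic. Its number of levels is proportional to $\log(R/r)$. The Lyapunov approach was developed further in \cite{IF02,FX05}, for Markov jump systems in \cite{XXF10}, and for switched systems in \cite{WY14,WY16}. Its lower bounds concern only designs certified by such functions. For scalar plants, Fagnani and Zampieri \cite{FZ03,FZ04} obtained trade-offs that need no Lyapunov function, for quantizers whose cells are intervals. Delvenne \cite{D06} showed, for an integer pole, that more general cells do better. Switched systems can also be stabilized at a finite data rate by dynamic coders \cite{L14,BJ20}, but these do not keep the input in a fixed finite set.

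Let $N^*$ be the least number of input values with which some causal controller performs the above task under dwell time $\tau T_s$. Assume that the sampled modes are stabilizable and that no mode has an eigenvalue on the imaginary axis. Our main result is that, for all sufficiently large $\tau$ and all $R\ge r>0$,
\begin{equation}\label{eq:law}
c\left(1+\frac{\log(R/r)}{\tau}\right)\ \le\ N^*\ \le\ C\left(1+\frac{\log(R/r)}{\tau}\right),
\end{equation}
provided that switching affects the unstable dynamics in the sense of Assumption~\ref{ass:S}. Thus a large number $N$ of values yields the radius $r=Re^{-\Theta(N\tau)}$. The upper bound is attained by a memoryless quantizer that does not see the mode, even under an average dwell time. The lower bound applies to controllers that know the entire past exactly. For a single input and controllable modes, the only alternative to \eqref{eq:law} is that all modes have the same unstable part, and then $N^*$ is bounded. To our knowledge, neither inequality in \eqref{eq:law} was known.

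There are two difficulties. First, the controller must carry the state across a wide range of magnitudes in which it has no input value. For $x_{k+1}=2x_k+u_k$, the four values $\pm1\pm2^{-h}$ move $[-1,1]$ into $[-2^{-h},2^{-h}]$ in $h$ steps, because each input erases two distant binary digits of the state. We borrow this idea from \cite{D06}, extend it to all stabilizable modes, and turn it into a static feedback that survives switching. Second, a lower bound must allow for cancellations among input values of any size. We switch just as the controller applies its last large input. To cope with all switching instants, the controller needs many input sequences whose effects are close but distinct. Counting these sequences at all scales at once gives the matching bound.

Section~2 describes the plant and the controllers. Section~3 constructs the quantizer. Section~4 proves the lower bound and combines the two results. Section~5 gives examples, and Section~6 lists what remains open.

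\medskip\noindent
{\bf Notation}\\
The symbol $\|\cdot\|$ stands for the maximum norm and its induced norm, and $\B(L)=\{x:\|x\|\le L\}$. The map $\rd$ rounds each coordinate to a nearest integer. We write $x_k=x(kT_s)$ and $u_k=u(kT_s)$. Logarithms are natural. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the plant and $T_s$, and may change from line to line.

\section{Sampled-data Switched Systems with Restricted Input Values}
\subsection{Plant and switching signals}
The plant is
\begin{equation}\label{eq:plant}
\dot x=A_\sigma x+B_\sigma u,\qquad x(t)\in\R^n,\quad u(t)\in\R^m,
\end{equation}
where $\sigma$ is right-continuous and piecewise constant with values in a finite set $\PP$. The input is constant on each interval $[kT_s,(k+1)T_s)$. Put
\[
F_p=e^{A_pT_s},\qquad G_p=\int_0^{T_s}e^{A_pt}B_p\,dt .
\]
Let $\Pi_p$ be the spectral projection of $A_p$ for the eigenvalues with positive real part. We call the plant \emph{hyperbolic} if no $A_p$ has an eigenvalue on the imaginary axis.

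The first assumption is used for the upper bound and the second for the lower bound.

\begin{assumption}\label{ass:stab}
Every pair $(F_p,G_p)$ is stabilizable.
\end{assumption}

\begin{assumption}\label{ass:S}
There are $p,q\in\PP$ such that $B_p$ and $B_q$ have full column rank and, for every $u\in\R^m\setminus\{0\}$, the function
\[
t\mapsto \Pi_p\big(e^{A_pt}B_p-e^{A_qt}B_q\big)u
\]
is not identically zero.
\end{assumption}

In the opposite situation, switching does not reach the unstable dynamics. We say that the modes of a hyperbolic plant have a \emph{common unstable part} if all $A_p$ have the same stable subspace $X$, and the ranges of all $A_p-A_q$ and $B_p-B_q$ lie in $X$.

For $\tau\in\N$, let $\Sigma(\tau)$ be the set of signals with dwell time $\tau T_s$. As in \cite{WY14}, their switches are at least $\tau T_s$ apart and none occurs before time $\tau T_s$. A signal has \emph{average dwell time} $\tau T_s$ with chatter bound $N_0\in\N$ \cite{HM99} if
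\begin{equation}\label{eq:adt}
\#\{\text{switches in }(t',t]\}\le N_0+\frac{t-t'}{\tau T_s}\qquad(t>t'\ge0).
\end{equation}
Every signal in $\Sigma(\tau)$ satisfies \eqref{eq:adt} with $N_0=1$.

\subsection{Quantized controllers}
A \emph{causal controller} chooses $u_k$ as an arbitrary deterministic function of the restrictions of $x$ and $\sigma$ to $[0,kT_s]$. A special case is a \emph{memoryless quantizer} $Q$ followed by a mode-dependent gain:
\begin{equation}\label{eq:static}
u_k=K_{\sigma(kT_s)}Q(x_k).
\end{equation}
The \emph{cells} of $Q$ are its level sets.

\begin{definition}
A controller \emph{achieves $(R,r)$} for a set of switching signals if $\limsup_{t\to\infty}\|x(t)\|\le r$ for each of these signals and each $x(0)\in\B(R)$. We denote by $N^*(R/r,\tau)$ the least size of a set $U\subset\R^m$ such that some causal controller with values in $U$ achieves $(R,r)$ for $\Sigma(\tau)$.
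\end{definition}

By linearity, this number depends on $R$ and $r$ only through $R/r$. For convergence to the origin we allow infinite sets and measure their density, in the manner of \cite{EM01}.

\begin{definition}
The \emph{density} of $U\subset\R^m$ is
\[
d(U)=\limsup_{\eta\downarrow0}\frac{\#\{u\in U:\eta<\|u\|\le1\}}{\log(1/\eta)} .
\]
We denote by $d^*(\tau)$ the infimum of $d(U)$ over the sets $U$ for which some causal controller with values in $U$ guarantees, for some $L,\lambda>0$,
\begin{equation}\label{eq:ges}
\|x(t)\|+\|u(t)\|\le Le^{-\lambda t}\|x(0)\|\qquad(t\ge0)
\end{equation}
for all $x(0)\in\R^n$ and $\sigma\in\Sigma(\tau)$.
\end{definition}

\begin{remark}
{\bf (a)} In \cite{WY14}, $Q(x)$ approximates $x$. Our $Q(x)$ is instead a list of one input for each mode, and $K_p$ selects its $p$th entry. A quantizer with $N$ cells produces at most $|\PP|N$ input values, so a lower bound on $N^*$ also bounds the number of cells.

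\noindent
{\bf (b)} Assumption~\ref{ass:S} holds if $B_p$ and $B_q$ have full column rank, $A_p$ and $A_q$ share no eigenvalue, and $(\Pi_p,A_q)$ is observable. Indeed, the two impulse responses then contain different exponentials. Their difference can vanish only if $\Pi_pe^{A_qt}B_qu\equiv0$, which gives $u=0$. Hence the assumption holds on an open dense subset of the hyperbolic plants with $m\le n$, at least two modes, and at least one unstable mode.
\end{remark}

\section{Stabilization with Few Quantization Cells}
Assumption~\ref{ass:stab} is in force throughout this section. If the plant is hyperbolic, fix $\alpha>0$ such that $\big|\log|\lambda|\big|>\alpha$ for all eigenvalues $\lambda$ of all $F_p$. Define
\[
\big(\varepsilon_h,\ g(\tau)\big)=
\begin{cases}
(e^{-\alpha h},\ \tau)&\text{if the plant is hyperbolic},\\
(h^{-1/2},\ \log\tau)&\text{otherwise}.
\end{cases}
\]

\subsection{Large contraction in a single mode}
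Let $P_p$ be the spectral projection of $F_p$ for the eigenvalues of modulus at least one. Inputs of size $\varepsilon_h$, applied for $h$ steps, can cancel the $P_p$-component of any bounded vector.

\begin{proposition}\label{prop:gram}
For all sufficiently large $h$, all $p\in\PP$ and all $y\in\R^n$, there are $v_0,\dots,v_{h-1}\in\R^m$ with $\|v_k\|\le C\|y\|$ such that
\[
P_p\Big(y+\varepsilon_h\sum_{k=0}^{h-1}F_p^{h-1-k}G_pv_k\Big)=0 .
\]
\end{proposition}
\begin{proof}
This is an estimate of a controllability Gramian; see Appendix~\ref{app:gram}.
\end{proof}

We now round these small inputs with error feedback, as in sigma-delta modulation \cite{DD03}, and add them to a coarse input that keeps the state bounded.

\begin{lemma}\label{lem:rung}
There are $M\ge1$ and a finite set $\V\subset\Z^m$ with $0\in\V$ such that the following holds for all sufficiently large $h$. The set $\V+\varepsilon_h\V$ lies in $\B(M)$. For every $p\in\PP$ and $x_0\in\B(1)$, some $u_0,\dots,u_{2h-1}\in\V+\varepsilon_h\V$ make the solution of $x_{k+1}=F_px_k+G_pu_k$ satisfy
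\[
\|x_k\|\le Mh^n\quad(0\le k\le2h),\qquad \|x_{2h}\|\le M\varepsilon_h .
\]
\end{lemma}
\begin{proof}
We drop the index $p$. Below, ``bounded'' means bounded independently of $h$, $k$ and $x_0$. Choose $H$ such that $F+GH$ has spectral radius less than one. Put $y_0=x_0$ and
\[
a_k=\rd(Hy_k),\qquad y_{k+1}=Fy_k+Ga_k\qquad(0\le k<h).
\]
Since $\|a_k-Hy_k\|\le1/2$, both $y_k$ and $a_k$ are bounded. Proposition~\ref{prop:gram} gives bounded $v_k$ such that
\[
w:=y_h+\varepsilon_h\sum_{k=0}^{h-1}F^{h-1-k}Gv_k\in\ker P .
\]
The matrices $F^k(I-P)$ decay exponentially. Hence $w=(I-P)w$ is bounded, and $\|F^hw\|\le C\varepsilon_h$.

Set $a_k=v_k=0$ for $k\ge h$. Put $z_0=0$ and
\[
b_k=\rd(v_k+Hz_k),\qquad z_{k+1}=Fz_k+G(b_k-v_k)\qquad(0\le k<2h).
\]
Since $\|b_k-v_k-Hz_k\|\le1/2$, both $z_k$ and $b_k$ are bounded. Thus all $a_k$ and $b_k$ lie in one finite set $\V\subset\Z^m$. By superposition, the input $u_k=a_k+\varepsilon_hb_k$ gives
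\[
x_{2h}=F^hw+\varepsilon_hz_{2h},
\]
and so $\|x_{2h}\|\le C\varepsilon_h$.

It remains to bound $x_k$. Its spectral component for the eigenvalues of modulus greater than one is bounded, as we see by solving backward from $x_{2h}$. The remaining component is $O(h^n)$, as we see by solving forward from $x_0$.
\end{proof}

\subsection{Stability analysis with average dwell time}
Choose $c_0\ge1$ such that, for every switching signal,
\[
\|x(t)\|\le c_0\max\{\|x_k\|,\|u_k\|\}\qquad\big(kT_s\le t\le(k+1)T_s\big).
\]
Given $\tau$, put
\[
\nu=2n+2,\qquad h=\Big\lfloor\frac{\tau}{4\nu}\Big\rfloor,\qquad \ell=2h,\qquad \theta=M\varepsilon_h,\qquad U_0=\V+\varepsilon_h\V .
\]
There is $\tau_0$ such that, for $\tau\ge\tau_0$, Lemma~\ref{lem:rung} applies and
\begin{equation}\label{eq:theta}
c_0Mh^n\le\theta^{1-\nu},\qquad \log(1/\theta)\ge c\,g(\tau)>0 .
\end{equation}

The input sequences of Lemma~\ref{lem:rung} need a clock. We replace it by a function of the state. For each mode, let $E^p_0=\B(1)$, $E^p_\ell=\B(\theta)$, and
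\[
E^p_i=\{x\in\B(Mh^n):F_px+G_pu\in E^p_{i+1}\text{ for some }u\in U_0\}\qquad(i=\ell-1,\dots,1).
\]
Extend the definition to $i\in\Z$ by $E^p_{i+\ell}=\theta E^p_i$. Each $E^p_i$ is a finite union of polytopes. With $j=\lfloor i/\ell\rfloor$, we have $E^p_i\subset\B(Mh^n\theta^j)$, and each $x\in E^p_i$ admits
\begin{equation}\label{eq:advance}
u\in\theta^jU_0\quad\text{with}\quad F_px+G_pu\in E^p_{i+1}.
\end{equation}
When $\ell$ divides $i$, this last property is Lemma~\ref{lem:rung}.

Let $\mathcal I=\{0,\dots,J\ell-1\}$ for $J\in\N$, and $\mathcal I=\Z$ for $J=\infty$. Define
\[
I_p(x)=\max\{i\in\mathcal I:x\in E^p_i\}.
\]
Let $\kappa_p(x)$ be the first $u$, in a fixed ordering of $U_0$, that satisfies \eqref{eq:advance} with $i=I_p(x)$. If the maximum does not exist, put $\kappa_p(x)=0$. For $J=\infty$ this happens only at $x=0$. We use the controller \eqref{eq:static} with $Q(x)=(\kappa_p(x))_{p\in\PP}$.

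The next lemma bounds the setback caused by a switch.

\begin{lemma}\label{lem:clock}
Write $I_k=I_{\sigma(kT_s)}(x_k)$, and let $n_k$ be the number of switches in $(kT_s,(k+1)T_s]$. Suppose that $I_k$ is defined, and that $I_k\ge\nu\ell$ if $J$ is finite. With $j=\lfloor I_k/\ell\rfloor$, we have
\begin{equation}\label{eq:size}
\max\{\|x(t)\|,\|u_k\|\}\le\theta^{\,j+1-\nu}\qquad\big(kT_s\le t\le(k+1)T_s\big).
\end{equation}
Unless $J=\infty$ and $x_{k+1}=0$, the index $I_{k+1}$ is defined and
\begin{equation}\label{eq:clock}
I_{k+1}\ge\min\{I_k+1-\nu\ell n_k,\ (J-1)\ell\}.
\end{equation}
\end{lemma}
\begin{proof}
Both $x_k$ and $u_k$ have norm at most $Mh^n\theta^j$, so \eqref{eq:size} follows from \eqref{eq:theta}.

Let $p=\sigma((k+1)T_s)$. If $n_k=0$, then $x_{k+1}\in E^p_{I_k+1}$ by \eqref{eq:advance}. Either $I_k+1\in\mathcal I$, or $I_k+1=J\ell$ and $x_{k+1}\in\B(\theta^J)\subset E^p_{(J-1)\ell}$. In both cases \eqref{eq:clock} holds.

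If $n_k\ge1$, then \eqref{eq:size} gives $x_{k+1}\in\B(\theta^{j+1-\nu})=E^p_{(j+1-\nu)\ell}$. The index $(j+1-\nu)\ell$ belongs to $\mathcal I$ and is at least $I_k+1-\nu\ell$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:stab} hold, and let $\tau\ge\tau_0$ and $N_0\in\N$.

\noindent
{\bf (a)} For all $R\ge r>0$, there is a controller \eqref{eq:static} whose numbers of cells and of input values are at most
\[
C\left(N_0+\frac{\log(R/r)}{g(\tau)}\right),
\]
and a time $T_r$, such that $\|x(t)\|\le r$ and $\|u(t)\|\le r$ for all $t\ge T_r$, all $x(0)\in\B(R)$, and all signals satisfying \eqref{eq:adt}. Each cell is a finite Boolean combination of half-spaces.

\noindent
{\bf (b)} There is a controller \eqref{eq:static} whose set of input values has density at most $C/g(\tau)$ and which guarantees \eqref{eq:ges} for all $x(0)\in\R^n$ and all signals satisfying \eqref{eq:adt}. For a hyperbolic plant, the rate $\lambda$ can be taken independent of $\tau$.
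\end{theorem}
\begin{proof}
Since $\tau\ge2\nu\ell$, condition \eqref{eq:adt} gives
\[
\sum_{l=k'}^{k-1}(1-\nu\ell n_l)\ge\frac{k-k'}{2}-\nu\ell N_0\qquad(k\ge k').
\]
As long as Lemma~\ref{lem:clock} applies, iteration of \eqref{eq:clock} therefore yields
\begin{equation}\label{eq:progress}
I_k\ge\min\{I_0+k/2,\ (J-1)\ell\}-\nu\ell N_0 .
\end{equation}
Put $J_0=\nu(N_0+1)$.

(a) By scaling we may assume $R=\theta^{J_0}$. Take
\[
J=2J_0+\left\lceil\frac{\log(R/r)}{\log(1/\theta)}\right\rceil .
\]
Then $I_0\ge J_0\ell$. By induction, \eqref{eq:progress} gives $I_k\ge\nu\ell$ for all $k$, so Lemma~\ref{lem:clock} always applies. For $k\ge2J\ell$ we have $I_k\ge(J-1-\nu N_0)\ell$. Then \eqref{eq:size} bounds the state and the input by $\theta^{J-J_0}\le r$.

There are at most $J|\V|^2$ input values. To count the cells, let $j$ be the largest of the numbers $\lfloor I_p(x)/\ell\rfloor$ that are defined; if none is, then $Q(x)=0$. Since $x\in\B(\theta^{j+1-\nu})$, every $\kappa_p(x)$ lies in $\bigcup_{i=j+1-\nu}^{j}\theta^iU_0$. Hence $Q$ takes at most $J(\nu|\V|^2)^{|\PP|}$ values. The stated bound follows from \eqref{eq:theta}. The shape of the cells is clear from the definition of $\kappa_p$.

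(b) Take $J=\infty$. The input values lie in $\bigcup_{j\in\Z}\theta^jU_0$, whose density is at most $|\V|^2/\log(1/\theta)$. If $\theta^{j+1}<\|x(0)\|\le\theta^j$, then $I_0\ge j\ell$. By \eqref{eq:size} and \eqref{eq:progress}, the state and the input on the $k$th interval have norm at most
\[
\theta^{\,k/(2\ell)-J_0-1}\,\|x(0)\| .
\]
This remains true if some $x_k$ is zero, because the state and the input then stay at zero. For a hyperbolic plant, $\theta^{1/(2\ell)}\le e^{-\alpha/8}$ once $\tau_0$ is large enough.
\end{proof}

\section{Limitation Due to Intersample Switching}
In Sections~4.1 and~4.2 we assume only Assumption~\ref{ass:S}. The letters $p$ and $q$ denote the modes in that assumption, and $(i,j)$ is either $(p,q)$ or $(q,p)$.

The lower bound needs very little mode mismatch. For $0<\delta\le1$, let $\Sigma(\tau,\delta)$ consist of the signals in $\Sigma(\tau)$ all of whose switches lie in intervals $((k-\delta)T_s,kT_s]$, $k\in\N$. Each switch then causes a mismatch shorter than $\delta T_s$, and $\Sigma(\tau,1)=\Sigma(\tau)$.

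\subsection{Lower bounds on the effect of a switch}
Put $Z_p=\Pi_p$. Let $Z_q$ be an $n\times n$ matrix whose kernel is
\[
\{x: e^{A_qt}x\in\ker\Pi_p\cap\ker\Pi_q\text{ for all }t\in\R\}.
\]
For $j\in\{p,q\}$, the subspace $\ker Z_j$ is $A_j$-invariant and is contained in $\ker\Pi_p$. Hence $Z_jA_j=\hat A_jZ_j$ for a linear map $\hat A_j$ on the range of $Z_j$. With $a=\max_j\|\hat A_j\|$,
\begin{equation}\label{eq:shrink}
\|Z_je^{A_jt}x\|\ge e^{-at}\|Z_jx\|\qquad(t\ge0).
\end{equation}

Consider a sampling interval that starts at the state $x$, carries the input $u$, and contains a switch from $i$ to $j$ after time $t$. Let $\Phi_{ij}(t;x,u)$ be the state at its end. The seminorm
\[
\phi_{ij}(x,u)=\diam\{Z_j\Phi_{ij}(t;x,u):0<t\le T_s\}
\]
measures the influence of the switching instant.

\begin{lemma}\label{lem:sens}
There are $c_1\ge\max\{1,\|\Pi_p\|\}$ and $\omega\in\N$ such that the following hold for all $x,u,v$ and all $\delta\in(0,1]$.
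\begin{enumerate}
\item[{\rm(a)}] $\|u\|\le c_1\big(\phi_{ij}(x,u)+\phi_{ij}(F_ix+G_iu,v)+\|v\|\big)$.
\item[{\rm(b)}] $\|Z_qx\|\le c_1\big(\phi_{qp}(x,u)+\|u\|+\|\Pi_qx\|\big)$.
\item[{\rm(c)}] $\diam\{Z_j\Phi_{ij}(t;x,u):(1-\delta)T_s<t\le T_s\}\ge\delta^\omega\phi_{ij}(x,u)/c_1$.
\item[{\rm(d)}] A bounded trajectory that stays in mode $i$ from time $kT_s$ on satisfies
\[
\|\Pi_ix_k\|\le c_1\sup_{l\ge k}\|u_l\|,\qquad \limsup_{l\to\infty}\|u_l\|\le c_1\limsup_{t\to\infty}\|x(t)\| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi(t)$ be the solution of mode $i$ with $\xi(0)=x$ and constant input $u$. Differentiation gives
\[
\frac{d}{dt}Z_j\Phi_{ij}(t;x,u)=e^{\hat A_j(T_s-t)}Z_j\big((A_i-A_j)\xi(t)+(B_i-B_j)u\big).
\]
By analyticity, $\phi_{ij}(x,u)=0$ therefore implies
\begin{equation}\label{eq:blind}
\frac{d}{dt}Z_j\xi(t)=\hat A_jZ_j\xi(t)+Z_jB_ju\qquad(t\in\R).
\end{equation}
Both sides of (a) and (b) are seminorms on finite-dimensional spaces. It suffices to show that the left side vanishes whenever the right side does.

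(a) Suppose that the right side is zero. Then $v=0$, and \eqref{eq:blind} holds for the two solutions through $F_ix+G_iu$ with the constant inputs $u$ and $0$. By subtraction, it holds for the step response $\xi(t)=\int_0^te^{A_it'}B_iu\,dt'$. Solving \eqref{eq:blind} gives $Z_j\xi(t)=Z_j\int_0^te^{A_jt'}B_ju\,dt'$. Thus $Z_j(e^{A_it}B_i-e^{A_jt}B_j)u\equiv0$. Since $\ker Z_j\subset\ker\Pi_p$, Assumption~\ref{ass:S} gives $u=0$.

(b) Suppose that the right side is zero. Then $u=0$ and $\Pi_qx=0$, and \eqref{eq:blind} gives $\Pi_pe^{A_qt}x=e^{A_pt}\Pi_px$. As $t\to\infty$, the left side grows at most polynomially, whereas the right side grows exponentially unless $\Pi_px=0$. Hence both vanish identically, and $x\in\ker Z_q$.

(c) This follows from a Taylor expansion; see Appendix~\ref{app:taylor}.

(d) Boundedness gives $\Pi_ix_k=-\sum_{l\ge0}F_i^{-l-1}\Pi_iG_iu_{k+l}$, which proves the first inequality. The second follows from the injectivity of $B_i$ and
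\[
T_sB_iu_l=x_{l+1}-x_l-\int_{lT_s}^{(l+1)T_s}A_ix(t)\,dt .\qedhere
\]
\end{proof}

\subsection{Counting input sequences}
We begin with two elementary facts.

\begin{lemma}\label{lem:chain}
Let $K\in\N$, $\beta>0$ and $W\subset\R^n$. Let $\Gamma\subset\R^n$ be connected with $\diam\Gamma\ge3K\beta$. Then either some $\gamma\in\Gamma$ satisfies $\|\gamma+w\|>\beta$ for all $w\in W$, or $W$ contains $K$ points whose mutual distances lie in $[\beta,6K\beta]$.
\end{lemma}
\begin{proof}
Choose $\gamma_0\in\Gamma$ at distance greater than $3(K-1)\beta$ from some point of $\Gamma$. By connectedness, there are $\gamma_l\in\Gamma$ with $\|\gamma_l-\gamma_0\|=3l\beta$ for $0\le l<K$. If the first alternative fails, choose $w_l\in W$ with $\|\gamma_l+w_l\|\le\beta$. These are the required points.
\end{proof}

\begin{lemma}\label{lem:sums}
Let $(s_l,S_l)$, $l=1,\dots,J$, be disjoint intervals in $(0,\infty)$. Suppose that, for each $l$, the set $W$ contains $K_l\ge2$ points whose mutual distances lie in $[2s_l,S_l/2]$. Then there are at least $K_1\cdots K_J$ distinct sums of $J$ elements of $W$.
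\end{lemma}
\begin{proof}
Order the intervals so that $S_{l+1}\le s_l$, and note that $S_l\ge4s_l$. Form a sum by choosing one of the $K_l$ points for each $l$. If two choices first differ at $l$, the distance between their sums is at least $2s_l-\sum_{l'>l}S_{l'}/2\ge s_l>0$.
\end{proof}

Fix a causal controller that achieves $(R,r)$ for $\Sigma(\tau,\delta)$. Let $U$ be the set of inputs that it produces for $x(0)\in\B(R)$ and $\sigma\in\Sigma(\tau,\delta)$. Put
\[
\zeta=\frac{\delta^\omega e^{-a\tau T_s}}{c_1},\qquad
b_\tau=1+\max_{j\in\{p,q\}}\sum_{l=0}^{\tau-1}\|Z_jF_j^lG_j\| .
\]
To cover infinite sets $U$, we replace very small inputs by zero. Define
\[
U'=\{0\}\cup\{u\in U:\|u\|>r/b_\tau\},\qquad
W_j=\Big\{\sum_{l=0}^{\tau-1}Z_jF_j^lG_jv_l:\ v_l\in U'\Big\}.
\]
If mode $j$ is active on $[kT_s,(k+\tau)T_s]$ along one of these trajectories, then
\begin{equation}\label{eq:word}
\|Z_jx_{k+\tau}-Z_jF_j^\tau x_k-w\|\le r\quad\text{for some }w\in W_j .
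\end{equation}

A \emph{gap} is an interval $(s,S)$ with $2c_1r\le s<S\le R$ that contains the norm of no element of $U$. The following lemma is the main step. It shows that a wide gap forces $W_p$ or $W_q$ to have many points at the scales of that gap.

\begin{lemma}\label{lem:gap}
Let $(s,S)$ be a gap, and let the integer $K\ge2$ satisfy $108c_1^3K^2s\le\zeta^2S$. Then $W_p$ or $W_q$ contains $K$ points whose mutual distances lie in $[2s,S/2]$.
\end{lemma}
\begin{proof}
Suppose not. Put $\beta_p=2c_1s$ and $\beta_q=9c_1^2Ks/\zeta$. Then
\begin{equation}\label{eq:beta}
2s\le\beta_p\le\beta_q,\qquad 3K\beta_q\le\frac{\zeta S}{4c_1}\le\frac S4 .
\end{equation}
The second alternative of Lemma~\ref{lem:chain} is thus excluded, and for $j\in\{p,q\}$ we obtain:
\begin{itemize}
\item[$(*)$] Every connected set of diameter at least $3K\beta_j$ contains a point $\gamma$ with $\|\gamma+w\|>\beta_j$ for all $w\in W_j$.
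\end{itemize}

A \emph{history} of length $k$ is an initial state in $\B(R)$ together with the restriction to $[0,kT_s]$ of a signal in $\Sigma(\tau,\delta)$. By causality, it determines the trajectory up to time $kT_s$. We call it \emph{$i$-bad} if $k\ge\tau$, $\sigma=i$ on $[(k-\tau)T_s,kT_s]$, and $\|Z_ix_k\|>\beta_i-r$. Since $r\le s$,
\begin{equation}\label{eq:bad}
\beta_p-r\ge c_1s,\qquad \beta_q-r\ge8c_1^2Ks/\zeta .
\end{equation}

\emph{Step 1: A $p$-bad history exists.}
Let $\sigma=p$ on $[0,\tau T_s]$. Let $x(0)$ run over a segment of length $S$ that starts at the origin and lies in the range of $\Pi_p$. By \eqref{eq:shrink}, the points $Z_pF_p^\tau x(0)$ form a connected set of diameter at least $\zeta S\ge3K\beta_p$. By $(*)$ and \eqref{eq:word}, some $x(0)$ gives $\|Z_px_\tau\|>\beta_p-r$.

\emph{Step 2: After a bad history, the switching instant matters in some interval.}
Take an $i$-bad history of length $k$ and continue it forever in mode $i$. We claim that some $l\ge k$ satisfies
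\begin{equation}\label{eq:claim}
\zeta\,\phi_{ij}(x_l,u_l)\ge3K\beta_j .
\end{equation}
The continued signal lies in $\Sigma(\tau,\delta)$. Hence the trajectory is bounded, and Lemma~\ref{lem:sens}(d) gives $\limsup_l\|u_l\|\le c_1r<s$. Every input has norm at most $s$ or at least $S$, and the latter occurs only finitely often.

Suppose first that $\|u_l\|\ge S$ for some $l\ge k$, and take the last such $l$. Then $\|u_{l+1}\|\le s$, and Lemma~\ref{lem:sens}(a) gives
\[
\phi_{ij}(x_l,u_l)+\phi_{ij}(x_{l+1},u_{l+1})\ge\frac{S}{c_1}-s\ge\frac{S}{2c_1}.
\]
By \eqref{eq:beta}, either $l$ or $l+1$ satisfies \eqref{eq:claim}.

Suppose next that $\|u_l\|\le s$ for all $l\ge k$. Then $\|\Pi_ix_k\|\le c_1s$ by Lemma~\ref{lem:sens}(d). In view of \eqref{eq:bad}, this rules out $i=p$. Thus $i=q$, and Lemma~\ref{lem:sens}(b) with \eqref{eq:bad} gives
\[
\phi_{qp}(x_k,u_k)\ge\frac{8c_1Ks}{\zeta}-s-c_1s\ge\frac{6c_1Ks}{\zeta}=\frac{3K\beta_p}{\zeta}.
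\]
This is \eqref{eq:claim} with $l=k$.

\emph{Step 3: Every $i$-bad history extends to a longer $j$-bad history.}
With $l$ as in Step~2, stay in mode $i$ until time $lT_s+t$, where $(1-\delta)T_s<t\le T_s$, and then switch to mode $j$. The signal remains in $\Sigma(\tau,\delta)$, and $x_l$ and $u_l$ do not depend on $t$. As $t$ varies, the points
\[
Z_jF_j^\tau x_{l+1}=Z_jF_j^\tau\Phi_{ij}(t;x_l,u_l)
\]
form a connected set. Its diameter is at least $3K\beta_j$, by Lemma~\ref{lem:sens}(c), \eqref{eq:shrink} and \eqref{eq:claim}. By $(*)$ and \eqref{eq:word}, some $t$ gives $\|Z_jx_{l+1+\tau}\|>\beta_j-r$. The resulting history of length $l+1+\tau$ is $j$-bad.

Starting from Step~1 and repeating Step~3, we obtain one initial state and one signal in $\Sigma(\tau,\delta)$ with infinitely many $p$-bad histories. At the end of each, $\|x_k\|\ge\|\Pi_px_k\|/c_1>s\ge2r$. This contradicts $\limsup_{t\to\infty}\|x(t)\|\le r$.
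\end{proof}

Bounding each $K$ separately by $|W_j|\le|U'|^\tau$ would lose a factor $\log|U'|$. We avoid the loss by adding input sequences that belong to different gaps. A related bound on the number of scales occupied by subset sums, due to Goemans, appears in \cite{R98}.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:S} hold, and let $\tau\in\N$, $0<\delta\le1$ and $R\ge r>0$. Suppose that a causal controller achieves $(R,r)$ for $\Sigma(\tau,\delta)$ and, in doing so, uses at most $N$ input values of norm greater than $r/b_\tau$. Then
\[
\log\frac Rr\le C\,(N+1)\Big(\tau+\log\frac1\delta\Big).
\]
\end{theorem}
\begin{proof}
We may assume $R>2c_1r$. The norms of the inputs cut $[2c_1r,R]$ into at most $N+1$ gaps $(s_l,S_l)$. Put
\[
K_l=\max\Big\{1,\ \Big\lfloor\zeta\sqrt{S_l/(108c_1^3s_l)}\Big\rfloor\Big\}.
\]
Then
\begin{equation}\label{eq:ratio}
S_l/s_l\le432\,c_1^3K_l^2/\zeta^2 .
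\end{equation}
Lemma~\ref{lem:gap} assigns each gap with $K_l\ge2$ to $W_p$ or $W_q$. Suppose that $J\le N+1$ gaps are assigned to $W_j$. A sum of $J$ elements of $W_j$ is determined by giving, for each of the $\tau$ positions, a multiset of $J$ elements of $U'$. Since $|U'|\le N+1$, the number of such sums is at most
\[
\binom{N+J}{J}^{\tau}\le2^{(2N+1)\tau}.
\]
Applying Lemma~\ref{lem:sums} to both modes, we get $\sum_l\log K_l\le2(2N+1)\tau\log2$. We now sum the logarithms of \eqref{eq:ratio}:
\[
\log\frac{R}{2c_1r}\le4(2N+1)\tau\log2+(N+1)\log\frac{432c_1^3}{\zeta^2}.
\]
The definition of $\zeta$ gives the assertion.
\end{proof}

\begin{remark}
For signals in $\Sigma(\tau,\delta)$, the total mismatch time of \cite{WY14} on $[0,t)$ is at most $\delta t/\tau$. The choice $\delta=e^{-\tau}$ changes only the constant in Theorem~\ref{thm:lower}. Hence the limitation persists even if the fraction of mismatch time is exponentially small in the dwell time.
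\end{remark}

\subsection{Matching bounds}
Theorems~\ref{thm:upper} and~\ref{thm:lower} lead to the main result.

\begin{theorem}\label{thm:main}
Let the plant be hyperbolic and satisfy Assumption~\ref{ass:stab}. There are $\tau_0,c,C>0$, depending only on the plant and $T_s$, such that the following hold for all integers $\tau\ge\tau_0$ and all $R\ge r>0$.

\noindent
{\bf (a)} If Assumption~\ref{ass:S} holds, then
\[
c\Big(1+\frac{\log(R/r)}{\tau}\Big)\le N^*(R/r,\tau)\le C\Big(1+\frac{\log(R/r)}{\tau}\Big),\qquad
\frac c\tau\le d^*(\tau)\le\frac C\tau .
\]

\noindent
{\bf (b)} If the modes have a common unstable part, then $N^*(R/r,\tau)\le C$ and $d^*(\tau)=0$.

\noindent
{\bf (c)} If $m=1$ and every $(A_p,B_p)$ is controllable, then exactly one of {\rm(a)} and {\rm(b)} applies.

\noindent
The upper bounds remain valid when only controllers of the form \eqref{eq:static} are allowed.
\end{theorem}
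\begin{proof}
(a) The upper bounds are Theorem~\ref{thm:upper} with $N_0=1$. The lower bound on $N^*$ follows from Theorem~\ref{thm:lower} with $\delta=1$ and from $N^*\ge1$.

Suppose that a controller with values in $U$ guarantees \eqref{eq:ges}, and put $R=1/L$. It achieves $(R,r)$ for every $r>0$, using only inputs of norm at most one. Theorem~\ref{thm:lower} gives
\[
\log(R/r)\le C\tau\big(1+\#\{u\in U:r/b_\tau<\|u\|\le1\}\big).
\]
Letting $r\to0$, we obtain $d(U)\ge1/(C\tau)$.

(b) Fix any mode $p$. Put $z=\Pi_px$ and $w=x-z\in X$. For every switching signal,
\[
\dot z=A_pz+\Pi_pB_pu,\qquad
\dot w=A_\sigma w+(A_\sigma-A_p)z+(B_\sigma-\Pi_pB_p)u .
\]
All modes are exponentially stable on $X$, say $\|e^{A_qt}|_X\|\le C_1e^{-2\lambda t}$ with $C_1\ge1$. Take $\tau_0$ so large that $C_1\le e^{\lambda\tau_0T_s}$. For $\sigma\in\Sigma(\tau)$, the transition map on $X$ over a time $t$ then has norm at most $C_1^2e^{-\lambda t}$. Consequently,
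\[
\limsup_{t\to\infty}\|x(t)\|\le C_2\limsup_{t\to\infty}\max\{\|z(t)\|,\|u(t)\|\},
\]
and exponential decay of $z$ and $u$ implies exponential decay of $x$.

If $\Pi_p=0$, use $u=0$. Otherwise, the equation for $z$ is a hyperbolic plant with a single mode, and it satisfies Assumption~\ref{ass:stab}. Since it never switches, we may apply Theorem~\ref{thm:upper} to it with an arbitrarily large $\tau'$ in place of $\tau$. Part~(a) of that theorem, with the radii $\|\Pi_p\|R$ and $r/C_2$, then gives $N^*\le C$. Part~(b) gives $d^*(\tau)=0$.

(c) The two conclusions are incompatible, so at most one applies. Suppose that Assumption~\ref{ass:S} fails. Since $m=1$ and every $B_p$ is nonzero, we have $\Pi_pe^{A_qt}B_q\equiv e^{A_pt}\Pi_pB_p$ for all $p,q\in\PP$. Differentiation gives $\Pi_pA_q^kB_q=A_p^k\Pi_pB_p$ for $k\ge0$. The vectors $A_q^kB_q$ span $\R^n$, and hence
\[
\Pi_pA_q=A_p\Pi_p,\qquad \Pi_pB_q=\Pi_pB_p .
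\]
If $x\in\ker\Pi_q$, then $e^{A_pt}\Pi_px=\Pi_pe^{A_qt}x\to0$, so $\Pi_px=0$. As $p$ and $q$ are arbitrary, all stable subspaces coincide. The displayed identities now say that the modes have a common unstable part.
\end{proof}

\section{Examples}
The numerical example of \cite{WY14} has $T_s=0.025$ and
\[
A_1=\frac16\begin{bmatrix}1&-2\\-3&2\end{bmatrix},\quad
B_1=\frac16\begin{bmatrix}-4\\3\end{bmatrix},\quad
A_2=\begin{bmatrix}1&-5\\1&2\end{bmatrix},\quad
B_2=\begin{bmatrix}1\\-1\end{bmatrix}.
\]
The eigenvalues of $A_1$ are $2/3$ and $-1/6$, and those of $A_2$ are $(3\pm\mathrm i\sqrt{19})/2$. Both modes are controllable. Sampling preserves controllability because $\sqrt{19}\,T_s<2\pi$. The stable subspaces have dimensions one and zero, so there is no common unstable part, and Theorem~\ref{thm:main}(a) applies. The logarithmic quantizer used in \cite{WY14} has a number of levels per coordinate proportional to $\log(R/r)$, whatever the dwell time. The least number of cells is of order $1+\log(R/r)/\tau$. This comparison is asymptotic, and we claim no improvement at the particular dwell time $84T_s$ used there.

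The second example shows that hyperbolicity cannot be omitted. It consists of two double integrators in which position and velocity exchange roles:
\begin{equation}\label{eq:di}
\text{mode 1: }\ \dot\xi_1=\xi_2,\ \ \dot\xi_2=u,\qquad
\text{mode 2: }\ \dot\xi_2=\xi_1,\ \ \dot\xi_1=u,\qquad T_s=1 .
\end{equation}

\begin{proposition}\label{prop:di}
For the plant \eqref{eq:di}, all sufficiently large $\tau$, and all $R\ge r>0$,
\[
c\Big(1+\frac{\log(R/r)}{\log\tau}\Big)\le N^*(R/r,\tau)\le C\Big(1+\frac{\log(R/r)}{\log\tau}\Big).
\]
\end{proposition}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, see Appendix~\ref{app:di}.
\end{proof}

With a large number $N$ of input values, the best ratio $r/R$ is thus $e^{-\Theta(N\tau)}$ in the first example and $\tau^{-\Theta(N)}$ in the second.

\section{Concluding Remarks}
For hyperbolic plants satisfying Assumptions~\ref{ass:stab} and~\ref{ass:S} and for long dwell times, we have determined up to constant factors how many input values a prescribed accuracy requires. Intersample switching makes a positive density of values necessary for every causal controller. This density is inversely proportional to the dwell time, and a memoryless quantizer attains its order.

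The construction has costs. It uses an exact model, its cells need not be convex, and our bound on its overshoot grows exponentially with $\tau$. We have not determined the best constants or their dependence on $T_s$. A full classification also remains open for several inputs, for uncontrollable modes, and for eigenvalues on the imaginary axis.

\appendix
\section{Remaining Estimates}
\subsection{Proof of Proposition \ref{prop:gram}}\label{app:gram}
There is nothing to prove if $P_p=0$. Otherwise, let $F$ be the restriction of $F_p$ to the range of $P_p$, and let $G=P_pG_p$. By Assumption~\ref{ass:stab}, $(F,G)$ is controllable. Write $|\cdot|$ for a Euclidean norm, and put $\mathcal G_h=\sum_{k<h}F^kGG^\top(F^\top)^k$. The least input energy needed to reach a point $y'$ in $h$ steps is $y'^\top\mathcal G_h^{-1}y'$. It is therefore enough to prove
\begin{equation}\label{eq:gram}
\xi^\top\mathcal G_h\xi\ge c\,\varepsilon_h^{-2}|\xi|^2 .
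\end{equation}
Controllability gives $\sum_{l<n}|G^\top(F^\top)^l\xi'|^2\ge c|\xi'|^2$ for all $\xi'$. Summing over $\xi'=(F^\top)^k\xi$ with $0\le k\le h':=h-n$, we get
\[
\xi^\top\mathcal G_h\xi\ge c\sum_{k=0}^{h'}|(F^\top)^k\xi|^2 .
\]
For a hyperbolic plant, the last term alone is at least $ce^{2\alpha h}|\xi|^2$, which proves \eqref{eq:gram}.

In general, the component of $(F^\top)^k\xi$ in the generalized eigenspace of $\lambda$ is $\lambda^kY_\lambda(k)$. Here $|\lambda|\ge1$, and $Y_\lambda$ is a vector polynomial of degree less than $n$. On the space of such polynomials, the quadratic forms $\frac1{h'}\sum_{k=0}^{h'}|Y(k/h')|^2$ converge to the positive definite form $\int_0^1|Y(t)|^2dt$. For large $h$ they are therefore at least $c|Y(0)|^2$. Apply this to $Y(t)=Y_\lambda(h't)$ and sum over $\lambda$. We obtain $\xi^\top\mathcal G_h\xi\ge ch|\xi|^2$, which is again \eqref{eq:gram}.
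\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:sens}(c)}\label{app:taylor}
As $(x,u)$ varies, the analytic functions
\[
f(t)=Z_j\Phi_{ij}((1-t)T_s;x,u)-Z_j\Phi_{ij}(T_s;x,u)
\]
form a finite-dimensional space, on which $\phi:=\phi_{ij}(x,u)$ is a norm. The subspaces of functions vanishing to higher and higher order at $0$ decrease to $\{0\}$. Hence, for some $\omega$, each $f$ is determined by its Taylor polynomial $Y$ of degree $\omega$ at $0$. Equivalence of norms gives
\[
\max_{0\le t\le\delta}\|Y(t)\|\ge c\delta^\omega\phi,\qquad
\max_{0\le t\le\delta}\|f(t)-Y(t)\|\le C\delta^{\omega+1}\phi .
\]
Since $f(0)=0$, the diameter of $f([0,\delta))$ is at least $c\delta^\omega\phi/2$ when $\delta\le c/(2C)$. The remaining values of $\delta$ follow by monotonicity, after enlarging $c_1$.
\hfill$\blacksquare$

\subsection{Lower bound in Proposition \ref{prop:di}}\label{app:di}
Let a causal controller with values in $U$, $|U|=N$, achieve $(R,r)$ for $\Sigma(\tau)$. We may assume $R>2r$. Let $W$ be the set of sums of $\tau$ elements of $U$. In the active mode, let $v$ be the coordinate driven by $u$, and let $y$ be the other one. After a switch at time $t\in(k,k+1]$, the new coordinate $v$ at time $k+1+\tau$ equals $f(t)+w$, where
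\[
f(t)=y(t)+(k+1-t)u_k,\qquad w\in W .
\]

The moduli of the inputs cut $[2r,R]$ into at most $N+1$ intervals $(s,S)$. For each of them put
\[
\beta=\sqrt{sS},\qquad K=\max\big\{1,\ \lfloor\sqrt{S/s}/48\rfloor\big\}.
\]
We claim that, if $K\ge2$, then $W$ contains $K$ points whose mutual distances lie in $[2s,S/2]$. Suppose not. Since $6K\beta\le S/8$, Lemma~\ref{lem:chain} with $2\beta$ in place of $\beta$ shows that every interval of length $S/8$ contains a point at distance greater than $2\beta$ from $-W$. In particular, some initial state gives $|v(\tau)|>\beta$.

Assume that $|v|>\beta$ at a sampling time by which the dwell time has elapsed, and continue without switching. There are two cases.
\begin{itemize}
\item Some input from then on satisfies $|u_k|\ge S$. Then $f''=u_k$ on $(k,k+1)$, so the values of $f$ fill an interval of length at least $S/8$.
\item All these inputs satisfy $|u_k|\le s$. Then $|\dot v|\le s$, so $y$ moves by at least $\beta^2/(2s)=S/2$ in the next $\beta/s$ time units. Moreover, $|f-y|\le s\le\beta$.
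\end{itemize}
In both cases, some later switching time $t$ satisfies $|f(t)+w|>\beta$ for all $w\in W$. Switching at this time restores $|v|>\beta$ when the new dwell time has elapsed. Repeating the argument contradicts the bound $r$, because $\beta\ge2r$. This proves the claim.

Let $J\le N+1\le2N$ be the number of intervals with $K\ge2$. A sum of $J$ elements of $W$ is a sum of $J\tau$ elements of $U$. The number of such sums is at most $\binom{J\tau+N}{N}\le(e(2\tau+1))^N$. Lemma~\ref{lem:sums} and the inequality $S/s\le(96K)^2$ now give
\[
\log\frac{R}{2r}\le2N\log\big(e(2\tau+1)\big)+2(N+1)\log96 .
\]
Together with $N\ge1$, this proves the lower bound.
\hfill$\blacksquare$

\end{document}
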